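# Optimal Random Access Decoding Times to Within a Constant for Gaussian and Regular Discrete Channels at Error Probabilities Below 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the random access channel (RAC) of Yavas, Kostina, and Effros, in which an unknown number $k$ of transmitters is active and their messages must be decoded at a time $n_k$. We prove that, for each fixed $k$, every code with identical encoders, $M$ messages, and joint error probability $\epsilon_k<1/2$ satisfies
$$k\log M\le n_kI_k-\sqrt{n_kV_k}\,Q^{-1}(\epsilon_k)+\kappa_k\log n_k+O(1).$$
The bound holds for the Gaussian RAC and for *regular* discrete channels. These are noisy channels with a nondegenerate optimal input distribution, whose output gives an unbiased estimate of the input histogram. The adder-erasure RAC is an example. The coefficient $\kappa_k$ is $0$ for singular channels and $1/2$ otherwise. The same bound holds for arbitrary distinct encoders if at least one transmitter is inactive and $\epsilon_k<1/(2k+2)$.

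For the Gaussian RAC with identical encoders, the bound matches a known code. For regular discrete RACs with a common optimal input distribution, distinct output distributions, and the usual ordering of mutual informations, we attain it for all $k$ with one deterministic code. In both cases, the optimal decoding times are determined to within $O(1)$ channel uses.

## I. Introduction

A random access code must be chosen before anyone knows who will transmit. Yavas, Kostina, and Effros [1] show that this uncertainty can be absorbed into the decoding time. As in Polyanskiy's model [3], all transmitters share a codebook, and the receiver stops them at time $n_k$ when it believes that $k$ are active. The code in [1] matches the first two terms of the best multiple access codes then known. The sequel [2] treats the Gaussian channel and achieves a third-order term $\frac12\log n_k$.

Both papers prove achievability only. They leave open how early the receiver can stop, and [1] also asks whether its common randomness is necessary.

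### A. Contributions and Related Work

We find the optimal decoding times to within a constant for a fixed number of transmitters, identical encoders, and error probabilities below $1/2$. The result covers both example channels of [1]: the Gaussian RAC and the adder-erasure RAC with positive erasure probability. The converse extends to all regular discrete channels (Definition 1). Under the additional hypotheses of Theorem 2, a deterministic code attains it.

For one transmitter, third-order converses appear in [4]–[6]. For the multiple access channel (MAC) under average error, Ahlswede [7] and Kosut [8] bound the excess over capacity by $O(\sqrt n\log n)$ and $O(\sqrt n)$, respectively. The closest results are recent. Tan [10], [11] finds second-order terms for the two-transmitter Gaussian MAC. Yavas and Tan [9] do so, with remainder $o(\sqrt n)$, for a class of two-transmitter discrete MACs that includes adder channels.

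Our proof shares several steps with [9]: passing to a product of message sets, partitioning the codebooks into sub-Gaussian cells, adapting the reference output distribution to the cells, and transferring information about correlations from the output to the inputs.

The new step exploits random access. In a MAC, correlations within one transmitter's codewords can be canceled by opposite correlations in another's. In a RAC, any transmitter can be replaced by a spare one, and we show that this prevents cancellation. The consequence is a moment bound for all multilinear polynomials of degree $O(\log n)$ in a codeword. That bound yields a Berry–Esseen theorem with the optimal error $O(n^{-1/2})$ for the information density of an arbitrary good code.

The moment bound is related to the quadratic-form bounds of Polyanskiy and Verdú [13] and to level-$j$ inequalities for Boolean functions [14]. We also use a variant of density-restoring partitions [15], decoupling [16], McLeish's product expansion [17], and an inequality for symmetric polynomials of the type in [18].

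### B. Organization

Section II gives the model and Section III states the results. Sections IV and V contain the proofs, and Section VI lists what remains open. Technical lemmas are proved in the appendices.

## II. Problem Setup

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $Q$ is the Gaussian tail function. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The indicator vector of a letter $x$ is $\mathbf e_x$. A random variable $S$ is *sub-Gaussian at scale $a$* if $\mathbb Ee^{\lambda S}\le e^{\lambda^2a^2}$ for all real $\lambda$. Positive constants $c,C$ may change from line to line. They never depend on the blocklength or the code.

### A. Channel Assumptions

A RAC is a family of memoryless MACs $p_k(y|x_{[k]})$, $0\le k\le K$, each invariant under permutations of its inputs.

The *Gaussian RAC* has $Y_k=\sum_{i\le k}X_i+Z$ with $Z\sim\mathcal N(0,1)$. Every codeword satisfies $|x^{n_k}|^2\le n_kP$ for all $k$. For this channel, put
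$$I_k=\tfrac12\log(1+kP),\qquad V_k=\frac{kP(kP+2)+k(k-1)P^2}{2(1+kP)^2},\qquad\kappa_k=\tfrac12 .$$

A *discrete* RAC has finite alphabets, and we delete outputs that cannot occur. Given a distribution $P_X$, let $X_1,\dots,X_k$ be i.i.d. $P_X$, and define
$$\imath_k=\log\frac{p_k(Y_k|X_{[k]})}{P_{Y_k}(Y_k)},\qquad I_k=\mathbb E\,\imath_k,\qquad V_k=\operatorname{Var}[\imath_k].$$
Let $I(P_1,\dots,P_k)$ denote $I(X_{[k]};Y_k)$ under independent inputs with laws $P_1,\dots,P_k$.

**Definition 1.** The discrete $k$-transmitter MAC is *regular* if the following hold for some $P_X$ of full support.

- **(R1)** For some $c_0>0$ and all $P_1,\dots,P_k$, we have $I(P_1,\dots,P_k)\le I_k-c_0\sum_i|P_i-P_X|^2$.
- **(R2)** Some function $h:\mathcal Y_k\to\mathbb R^{\mathcal X}$ satisfies $\mathbb E[h(Y_k)|x_{[k]}]=\sum_i\mathbf e_{x_i}$ for all $x_{[k]}$.
- **(R3)** $\mathbb E\operatorname{Var}[\imath_k|X_{[k]}]>0$.

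The MAC is *singular* if, for each $y$, the function $p_k(y|\cdot)$ takes only one nonzero value. Equivalently, $\mathbb E\operatorname{Var}[\imath_k|Y_k]=0$. Put $\kappa_k=0$ for singular MACs and $\kappa_k=1/2$ otherwise.

Condition (R2) holds whenever the output distributions of the distinct input histograms are linearly independent.

### B. Codes

We use Definitions 1 and 2 of [1]. Messages are independent and uniform on $[M]$, and the decoding times are $n_0<\dots<n_K$. At time $n_t$, the decoder either waits or outputs $t$ messages and stops. With $k$ active transmitters, it *succeeds* if it waits until $n_k$ and then gives the correct output. The probability of failure must be at most $\epsilon_k$.

In an *identical-encoding* code, all transmitters use one encoder, and the messages are decoded up to permutation. In an *identity-preserving* code, the encoders are arbitrary, the senders must also be identified, and the error constraint applies to every active set. Both types may use common randomness. A code that does not is *deterministic*.

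## III. Main Result

### A. Converse and Achievability Bounds

Define
$$\Psi_k(n)=nI_k-\sqrt{nV_k}\,Q^{-1}(\epsilon_k)+\kappa_k\log n .$$

**Theorem 1 (Converse).** *Fix $k\ge1$, and let the $k$-transmitter MAC be Gaussian or regular. Consider either*

*(a) an identical-encoding code with $0<\epsilon_k<1/2$, or*

*(b) an identity-preserving code with $k<K$ and $0<\epsilon_k<1/(2k+2)$.*

*Then*
$$k\log M\le\Psi_k(n_k)+C,\tag{1}$$
*where $C$ depends only on that MAC and on $\epsilon_k$. The bound holds even if the receiver is told the active set.*

**Theorem 2 (Deterministic achievability).** *Let $K<\infty$ and $\epsilon_0,\dots,\epsilon_K\in(0,1)$. Suppose that the MACs with $k\in[K]$ are regular with the same $P_X$, that $P_{Y_0},\dots,P_{Y_K}$ are distinct, and that*
$$\frac{I_k}k<\frac1s\min\big\{I_s,\ I(X_{[s]};Y_k|X_{s+1},\dots,X_k)\big\},\qquad1\le s<k\le K.\tag{2}$$
*Then, for all large $M$, there are deterministic codes of both types with $n_0=O(\log n_1)$ and $k\log M\ge\Psi_k(n_k)-C$ for all $k\in[K]$.*

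Condition (2) follows from the standing assumptions of [1], by Lemmas 1 and 2 there.

For the Gaussian RAC and fixed $K$, [2, Th. 4] gives identical-encoding codes with common randomness that satisfy $k\log M\ge\Psi_k(n_k)-C$ for all $k\in[K]$. Since $\Psi_k'(n)\to I_k>0$, we obtain the following.

**Corollary 1.** *Fix $K$ and error probabilities in $(0,1/2)$. Consider the Gaussian RAC or a RAC satisfying the hypotheses of Theorem 2. For large $M$, let $n_k^*$ solve $\Psi_k(n_k^*)=k\log M$. Every identical-encoding code has $n_k\ge n_k^*-O(1)$ for all $k\in[K]$, and one such code has $n_k\le n_k^*+O(1)$ for all $k\in[K]$.*

### B. Comparison with Existing Results

The main theorem of [1] has third-order term $-\frac12\log n_k$. The improvement to $+\frac12\log n_k$ for nonsingular channels is described in [1, Sec. V-A]; see also [12]. What Theorem 2 adds is the singular case and the removal of common randomness.

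On the two-transmitter Gaussian MAC with $\epsilon<1/2$, time sharing between unequal power splits improves the second-order term of spherical codes in the interior of the sum-rate face ([11], as reported in [9, Sec. I]). Theorem 1 shows that this gain of order $\sqrt n$ is unavailable under identical encoding. For $\epsilon_2<1/6$, the mere existence of a third, inactive transmitter removes it. Thus random access has a second-order cost on this channel, and the hypothesis $k<K$ in Theorem 1(b) cannot be dropped.

### C. An Example

The adder-erasure RAC has binary inputs. It outputs $\sum_iX_i$ with probability $1-\delta$ and an erasure otherwise. For $0<\delta<1$, Appendix C shows that it is singular and satisfies the hypotheses of Theorem 2.

Let $H_k$ and $U_k$ be the entropy and varentropy of the Binomial$(k,1/2)$ distribution. For every fixed $k$ and $\epsilon_k<1/2$, the optimal tradeoff under identical encoding is
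$$k\log M=n_k(1-\delta)H_k-\sqrt{n_k(1-\delta)(U_k+\delta H_k^2)}\;Q^{-1}(\epsilon_k)+O(1).$$
There is no logarithmic term.

## IV. Proof of Theorem 1

We drop the subscript $k$ from $n,\epsilon,I,V,\kappa$. Fano's inequality handles bounded $n$, so let $n$ be large. In the Gaussian case, we append one channel use and pad every codeword to have $|x|^2=nP$. This changes $\Psi_k$ by $O(1)$. We may assume that
$$k\log M\ge nI-C\sqrt n,\tag{3}$$
since otherwise (1) holds.

We work with $k+1$ transmitters. In case (a), they are copies of one transmitter. An *active set* is a $k$-subset $\mathcal S\subset[k+1]$. Fix a value of the common randomness for which the error probability, averaged over the active sets, is at most $\epsilon$.

From now on, success means only that the output at time $n$ is correct. For a given active set, each channel output is a success for at most $k!$ ordered message tuples.

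### A. Expurgation

**Lemma 1.** *There are a constant $\theta>1/2$ and sets $\mathcal M_i\subseteq[M]$, $i\in[k+1]$, each of size at least $cM$, such that the following hold for independent uniform messages $W_i\in\mathcal M_i$.*

*(i) Every active set succeeds with probability at least $\theta$, and some active set succeeds with probability at least $1-\epsilon$.*

*(ii) For each $i$ and $w\in\mathcal M_i$, some $\mathcal S\ni i$ succeeds with probability at least $\theta$ given $W_i=w$.*

*Proof.* Let $r_{\mathcal S}(\mathbf w)$ be the success probability of the message tuple $\mathbf w$.

In case (b), take $\theta\in(1/2,1-(k+1)\epsilon)$. Choose the sets $\mathcal M_i$ to maximize $\sum_{\mathcal S}\Phi_{\mathcal S}$, where
$$\Phi_{\mathcal S}=\sum_{\mathbf w\in\prod_{i\in\mathcal S}\mathcal M_i}(r_{\mathcal S}(\mathbf w)-\theta).$$
The maximum is at least $(k+1)(1-\epsilon-\theta)M^k$, and each $\Phi_{\mathcal S}$ is at most $(1-\theta)M^k$. Hence each $\Phi_{\mathcal S}$ is at least $(1-\theta-(k+1)\epsilon)M^k>0$, and one is at least $(1-\epsilon-\theta)M^k$. This proves the size bound and (i). Deleting a message cannot increase the objective, which proves (ii).

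In case (a), take $1/2<\theta<\theta'<1-\epsilon$. Let all $\mathcal M_i$ equal a set $\mathcal M$ that maximizes $\sum_{\mathbf w\in\mathcal M^k}(r(\mathbf w)-\theta')$. The maximum is at least $(1-\epsilon-\theta')M^k$, which gives the size bound and (i). Deleting $w$ and using the symmetry of $r$ shows that the success probability given $W_i=w$ is at least $\theta'(1-1/|\mathcal M|)^{k-1}\ge\theta$. ∎

### B. Cells and Reference Distributions

Represent a discrete codeword by the vector $(\mathbf e_{x_t}-P_X)_{t\le n}$, and a Gaussian codeword by itself. For a subset $u$ of $\mathcal M_i$, called a *cell*, let $\pi_u$ be its probability and $m_u$ its mean vector. Given a partition into cells, let $z_i$ be the vector of $W_i$ minus the mean of its cell.

**Lemma 2.** *For every fixed $\eta>0$, each $\mathcal M_i$ has a partition with two properties. Within every cell, each $\langle v,z_i\rangle$ is sub-Gaussian at scale $C|v|$. Moreover,*
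$$b_u:=\big(\log(1/\pi_u)-\eta|m_u|^2\big)^+\quad\text{satisfies}\quad\sum_u\pi_ub_u\le1/e .$$

*Proof.* Maximize $\sum_u\pi_u(\eta|m_u|^2+\log\pi_u)$ over all partitions. Splitting off a fraction $\beta$ of a cell, with mean $m'$, cannot increase the objective. Hence $\eta\beta|m'-m_u|^2$ is at most the binary entropy of $\beta$, which is at most $\beta\log(e/\beta)$. Applying this to $\{\langle v,z_i\rangle>a\}$ with $|v|=1$ and $a>0$ gives $\beta\le e^{1-\eta a^2}$. Since $z_i$ is centered, the first claim follows.

Merging all cells with $b_u>0$ cannot increase the objective either. If their total probability is $r$, this gives $-\sum_u\pi_ub_u\ge r\log r\ge-1/e$. ∎

Fix an active set, label its members $1,\dots,k$, and condition on their cells $\mathbf u=(u_1,\dots,u_k)$. The messages remain independent. Write $\mathbb P_{\mathbf u}$ for the conditional law, $N_{\mathbf u}$ for the product of the cell sizes, and
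$$m_i=m_{u_i},\qquad s=\sum_i|m_i|^2,\qquad b=\sum_ib_{u_i}.$$

We now define a product distribution $\nu_{\mathbf u}$ on outputs and a residual $\zeta=\zeta(Y^n)$.

- **Discrete case.** The input $X_{i,t}$ has law $P_{i,t}=P_X+m_{i,t}$. Let $\bar\nu_t$ be the law of $Y_t$. Put $\nu_{\mathbf u}=\prod_t\nu_t$, where $\nu_t=(1-\alpha)\bar\nu_t+\alpha P_{Y_k}$ for a small constant $\alpha>0$. Put $\zeta_t=h(Y_t)-\sum_iP_{i,t}$.
- **Gaussian case.** With $B=1+kP$, put $\nu_{\mathbf u}=\mathcal N(\sum_im_i,B\,\mathsf I_n)$ and $\zeta=Y^n-\sum_im_i$.

In both cases, under $\mathbb P_{\mathbf u}$,
$$\zeta=z_0+z_1+\dots+z_k .\tag{4}$$
Given the inputs, the noise $z_0$ is centered, is independent across time, and has bounded second moments. In the discrete case, this is (R2).

Let $\imath_{\mathbf u}=\log\big(p_k^n(Y^n|X^n_{[k]})/\nu_{\mathbf u}(Y^n)\big)$ and $\mu_{\mathbf u}=\mathbb E_{\mathbf u}\imath_{\mathbf u}$. Counting the successful tuples at each output gives, for every output set $\mathcal E$ and every $\gamma$,
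$$\mathbb P_{\mathbf u}[\text{success},\,Y^n\in\mathcal E,\,\imath_{\mathbf u}\le\gamma]\le k!\,e^\gamma\nu_{\mathbf u}(\mathcal E)/N_{\mathbf u}.\tag{5}$$

**Lemma 3.** *For a constant $c_1>0$ independent of $\eta$, we have $\mu_{\mathbf u}\le nI-2c_1s$. For each $i$,*
$$L_i:=\mathbb E_{\mathbf u}[\imath_{\mathbf u}|W_i]-\mu_{\mathbf u}=\langle g_i,z_i\rangle\ \text{ with }|g_i|^2\le Cs,\qquad\operatorname{Var}_{\mathbf u}[\imath_{\mathbf u}|W_i]\le Cn .$$
*In particular, $\operatorname{Var}_{\mathbf u}[\imath_{\mathbf u}]\le Cn$.*

*Proof.* In the discrete case, put $s_t=\sum_i|m_{i,t}|^2$. The $t$th summand of $\imath_{\mathbf u}$ is bounded and differs from $\imath_k$ by $O(\sqrt{s_t})$. By (R1) and convexity of divergence, its mean is
$$I(P_{1,t},\dots,P_{k,t})+D(\bar\nu_t\|\nu_t)\le I-c_0s_t+\alpha D(\bar\nu_t\|P_{Y_k}).$$
The last divergence is $O(s_t)$, so the mean is at most $I-c_0s_t/2$ for small $\alpha$. Stationarity at the interior maximum gives $\mathbb E[\imath_k|X_i]=I$. Hence $|g_{i,t}|\le C\sqrt{s_t}$.

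For the variance, reveal the messages one at a time, and then the noise. Each message contributes a linear form in its own $z_{i'}$, with a coefficient vector of norm $O(\sqrt n)$. This argument shows more generally that any centered sum over time of bounded functions of $(X_{[k],t},Y_t)$ is sub-Gaussian at scale $C\sqrt n$. The same is true conditionally on one message.

In the Gaussian case, $|z_i|^2=nP-|m_i|^2-2\langle m_i,z_i\rangle$. Put
$$v=\sum_{i=1}^kz_i,\qquad T=\sum_{1\le i<i'\le k}\langle z_i,z_{i'}\rangle-\sum_{i=1}^k\langle m_i,z_i\rangle .$$
Then $|v|^2=knP-s+2T$, and direct calculation gives
$$\imath_{\mathbf u}=nI-\frac s{2B}+\frac1B\Big(T+\langle Z^n,v\rangle-\frac{kP}2(|Z^n|^2-n)\Big).\tag{6}$$
The claims follow with $g_i=-m_i/B$. Revealing the messages in turn also shows that $T$ is sub-Gaussian at scale $C\sqrt n$. ∎

Fix $\eta=c_1$. Lemmas 1–3 give
$$\log N_{\mathbf u}-\mu_{\mathbf u}\ge k\log M-nI+c_1s-b-C.\tag{7}$$
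Call a cell *good* if $b_u\le\sqrt n$, and call $\mathbf u$ good if all its cells are good. By Lemma 2, a message lies in a bad cell with probability $O(n^{-1/2})$.

Every good cell has $|m_u|^2\le C\sqrt n$. To see this, note that by Lemma 1(ii), some active set succeeds with probability at least $\theta/k$ given that cell. The cell therefore belongs to a good tuple $\mathbf u$ with success probability at least $\theta/(2k)$. By (5), $\mathbb P_{\mathbf u}[\imath_{\mathbf u}>\log N_{\mathbf u}-\sqrt n]\ge\theta/(4k)$. Chebyshev's inequality, (3), and (7) then force $s\le C\sqrt n$.

Consequently, every good tuple satisfies
$$s\le C\sqrt n,\qquad\mu_{\mathbf u}\le\log N_{\mathbf u}+C\sqrt n.\tag{8}$$

### C. Moments of Polynomials in a Codeword

Each coordinate of $z_i$ belongs to a time $t$. Call an order-$j$ tensor $A$ on these coordinates *off-diagonal* if it vanishes whenever two of its indices belong to the same time. Write $A(v_1,\dots,v_j)$ for the associated multilinear form, and put $A[v]=A(v,\dots,v)$.

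The next two lemmas are proved in Appendix A. The first supplies tests on the output. The second rules out cancellation between transmitters.

**Lemma 4.** *Let $A$ be off-diagonal of order $j$, with $2\le j\le\sqrt n$ and $|A|=1$. There is a positive semidefinite quadratic form $q$ of trace $1$ such that, for all good $\mathbf u$ and all $L\ge1$,*
$$\nu_{\mathbf u}\big[A[\zeta]^2>(CL\sqrt n)^{j-1}q(\zeta)\big]\le e^{-L\sqrt n}.$$

**Lemma 5.** *Consider $k+1$ independent real random variables. Suppose that each sum of $k$ of them lies in $[-r,r]$ with probability greater than $1/2$. Then each sum of $k-1$ of them lies in $[-Cr,Cr]$ with probability greater than $1/2$, where $C$ depends only on $k$.*

The following lemma is the core of the converse.

**Lemma 6.** *Fix $\Lambda>0$. Within every good cell, every off-diagonal tensor $A$ of order $1\le j\le\Lambda\log n$ satisfies*
$$\|A[z_i]\|_2\le C^jn^{(j-1)/4}|A|.\tag{9}$$

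*Proof.* The noise $z_0$ satisfies (9) given any inputs. Indeed, monomials with different sets of times are orthogonal, so $\mathbb EA[z_0]^2\le C^jj!\,|A|^2$, and $j!\le n^{(j-1)/2}$.

Let $\ell_j$ be the least constant such that $\|A[z]\|_2\le\ell_j|A|$ for all off-diagonal $A$ of order $j$, both in all good cells and for the noise given any inputs. Put $\ell_0=1$. Lemma 2 gives $\ell_1\le C$. Now fix $j\ge2$ and $A$ with $|A|=1$, and put $\rho=(\theta-1/2)/4$.

*Step 1: Success makes $A[\zeta]$ small.* By Lemma 3, there is a constant $K_1$ such that
$$\mathbb P_{\mathbf u}[\imath_{\mathbf u}>\mu_{\mathbf u}+K_1\sqrt n\mid W_i]\le\rho\quad\text{whenever }|L_i|\le\sqrt n .$$
Let $\mathcal E_{\mathbf u}$ be the event in Lemma 4, with $L$ a large constant. For good $\mathbf u$, define
$$\mathcal R=\{\text{success},\,Y^n\in\mathcal E_{\mathbf u},\,\imath_{\mathbf u}\le\mu_{\mathbf u}+K_1\sqrt n\}\cup\{\max_i|L_i|>\sqrt n\},$$
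and let $\mathcal R$ be empty for bad $\mathbf u$. By (5), (8), and Lemmas 2–4,
$$\mathbb P_{\mathbf u}[\mathcal R]\le e^{-c\sqrt n}.$$

*Step 2: $A[\zeta]$ is nearly additive.* For an active set $\mathcal S$ whose cells are good, define
$$E_{\mathcal S}=\Big|A[\zeta]-\sum_{i\in\mathcal S}A[z_i]\Big|+(CL\sqrt n)^{(j-1)/2}q(\zeta)^{1/2}.$$
Put $E_{\mathcal S}=0$ if some cell is bad.

Use (4) to expand $A[\zeta]$ into terms $A(z_{i_1},\dots,z_{i_j})$. If each index $i$ occurs $j_i$ times, the term has $L^2$ norm at most $\prod_i\ell_{j_i}$. To see this, integrate first over $z_0$ and then over $z_1,\dots,z_k$ in turn. Slices and contractions of $A$ remain off-diagonal.

Also, $\mathbb E_{\mathbf u}q(\zeta)\le C$, because the covariance matrix of $\zeta$ has bounded operator norm. Thus, for every tuple of cells,
$$\|E_{\mathcal S}\|_2\le\Delta:=C^jn^{(j-1)/4}+\sum_{\substack{(i_1,\dots,i_j)\in\{0,\dots,k\}^j\\\text{not constant}}}\ \prod_{i=0}^k\ell_{j_i}.\tag{10}$$

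For $i\in\mathcal S$ and $w$ in a good cell, Step 1 gives
$$\mathbb P\Big[\big|\textstyle\sum_{i'\in\mathcal S}A[z_{i'}]\big|\le E_{\mathcal S}\ \Big|\ W_i=w\Big]\ge\mathbb P[\text{success}|W_i=w]-\mathbb P[\mathcal R|W_i=w]-\rho-o(1).\tag{11}$$
The term $o(1)$ accounts for bad cells of the other transmitters.

*Step 3: No cancellation.* Average (11) over $W_i$, and apply Lemma 1(i) and Markov's inequality. For every $\mathcal S$,
$$\mathbb P\Big[\big|\textstyle\sum_{i\in\mathcal S}A[z_i]\big|\le\Delta/\sqrt\rho\Big]\ge\theta-2\rho-o(1)>\tfrac12 .$$
By Lemma 5, for every $\mathcal S$ and $i\in\mathcal S$,
$$\mathbb P\Big[\big|\textstyle\sum_{i'\in\mathcal S\setminus\{i\}}A[z_{i'}]\big|\le C\Delta\Big]>\tfrac12 .\tag{12}$$

Call a message $w$ in a good cell of transmitter $i$ *typical* if $\mathbb P[\mathcal R|W_i=w]\le\rho$ for all $\mathcal S\ni i$. Atypical messages form a fraction at most $Ce^{-c\sqrt n}$ of each good cell. Put
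$$e(w)^2=\sum_{\mathcal S\ni i}\mathbb E[E_{\mathcal S}^2|W_i=w].$$
For typical $w$, take $\mathcal S$ from Lemma 1(ii). By (11) and Markov's inequality,
$$\mathbb P\Big[\big|A[z_i(w)]+\textstyle\sum_{i'\in\mathcal S\setminus\{i\}}A[z_{i'}]\big|\le e(w)/\sqrt\rho\Big]\ge\theta-3\rho-o(1)>\tfrac12 .$$
This event must intersect the event in (12). Therefore
$$|A[z_i(w)]|\le C(e(w)+\Delta).$$

The mean of $e(w)^2$ over any good cell is at most $k\Delta^2$. The atypical messages contribute $o(1)$ to the second moment, since $|A[z_i]|\le(Cn)^{j/2}$ and $j\le\Lambda\log n$. Hence $\ell_j\le C\Delta$.

*Step 4: Solving the recursion.* Put $x_j=\ell_jn^{-(j-1)/4}$ and $F_m=\sum_{j=1}^mx_jy^j/j!$, where $y>0$. In this normalization, a term of (10) with $r$ distinct indices carries a factor $n^{-(r-1)/4}$. For some constant $C_2$ and all $1\le m\le\Lambda\log n$, it follows that
$$F_m\le e^{C_2y}+C_2\sum_{r=2}^{k+1}\binom{k+1}rn^{-(r-1)/4}F_{m-1}^r .$$
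If $e^{C_2y}\le n^{1/8}$, induction from $F_0=0$ gives $F_m\le2e^{C_2y}$. Choosing $y=j/(8C_2\Lambda)$ yields $x_j\le2\,j!\,e^{C_2y}y^{-j}\le C^j$. ∎

### D. Normal Approximation and Conclusion of the Proof

Appendix B deduces the following from Lemma 6.

**Lemma 7.** *For every good $\mathbf u$, there is $\sigma_{\mathbf u}$ with $|\sigma_{\mathbf u}-\sqrt{nV}|\le C\sqrt s$ such that*
$$\sup_x\big|\mathbb P_{\mathbf u}[\imath_{\mathbf u}-\mu_{\mathbf u}>x]-Q(x/\sigma_{\mathbf u})\big|\le C/\sqrt n .$$

We claim that every good $\mathbf u$ satisfies
$$\mathbb P_{\mathbf u}[\text{success},\ \imath_{\mathbf u}\le\log N_{\mathbf u}-\kappa\log n]\le C/\sqrt n.\tag{13}$$
For $\kappa=1/2$, this is (5).

For a singular channel, $\imath_{\mathbf u}$ is a function of $Y^n$ alone. Under $\nu_{\mathbf u}$, this function is a sum of independent bounded terms with total variance $nV+O(\sqrt{ns})$. By the Berry–Esseen theorem, it lies in any unit interval with $\nu_{\mathbf u}$-probability $O(n^{-1/2})$. Apply (5) to the intervals $(\log N_{\mathbf u}-r-1,\log N_{\mathbf u}-r]$ for $r=0,1,\dots$. Summing the resulting geometric series proves (13).

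Let $x=\min\{0,\ k\log M-nI-\kappa\log n\}$. By (3), $|x|\le C\sqrt n$. Combining (7), (13), and Lemma 7 gives
$$\mathbb P_{\mathbf u}[\text{success}]\le Q\Big(\frac{x+c_1s-b-C}{\sigma_{\mathbf u}}\Big)+\frac C{\sqrt n}\le Q\Big(\frac x{\sqrt{nV}}\Big)+\frac{C(1+b)}{\sqrt n}.$$
The second step uses $|x-x\sigma_{\mathbf u}/\sqrt{nV}|\le C\sqrt s\le c_1s+C'$.

Now average over the cells of an active set whose success probability is at least $1-\epsilon$. Since $\mathbb Eb\le k/e$, and bad cells have probability $O(n^{-1/2})$,
$$1-\epsilon\le Q(x/\sqrt{nV})+C/\sqrt n .$$
Thus $x\le-\sqrt{nV}\,Q^{-1}(\epsilon)+C$. The right side is negative for large $n$, so $x=k\log M-nI-\kappa\log n$. This proves (1). ∎

## V. Proof of Theorem 2

We use the following consequence of [4, Lemma 47]. If $S$ is a sum of $n$ independent, uniformly bounded variables with total variance at least $cn$, then for all $a$,
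$$\mathbb E[e^{-S}1\{S\ge a\}]\le Ce^{-a}/\sqrt n.\tag{14}$$

Draw $M'$ codewords i.i.d. from $P_X^{n_K}$. For identical encoding, take $M'=M$. For identity-preserving codes, take $M'=KM$ and give each transmitter its own $M$ codewords, as in [1, Sec. V-D].

Let $n_k$ be the least integer with $\Psi_k(n_k)\ge k\log M'+C_*$, where $C_*$ is chosen below. Let $n_0=\lceil C\log n_1\rceil$. By (2), these times are increasing for large $M$.

Fix disjoint neighborhoods of $P_{Y_0},\dots,P_{Y_K}$. At time $n_t$, the decoder stops if the output type lies in the neighborhood of $P_{Y_t}$. It then outputs the most likely set of $t$ codewords. The constraint for $k=0$ holds for large $M$.

Suppose that $k\ge1$ transmitters are active. Put $n=n_k$ and $\gamma=k\log M'-\kappa_k\log n$, and let $S$ be the information density of the transmitted codewords. Given the codebook, the error probability is at most $F+G$. Here $F$ is the probability that the transmitted codeword indices are distinct and $S\le\gamma$, and $G$ is the probability of an error outside that event.

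We first show that $\mathbb EG\le C/\sqrt n$, with $C$ independent of $C_*$. There are three contributions.

1. Repeated messages and incorrect stopping times have total probability $O(n^{-1/2})$, by Hoeffding's inequality and the choice of $n_0$.
2. Consider competing sets that replace $s<k$ codewords. By (2), the true conditional information density of those $s$ codewords exceeds $s\log M'+cn$, except with exponentially small probability. A competitor exceeds this level with probability at most $(M')^{-s}e^{-cn}$. The union bound is exponentially small.
3. Given $Y^n$, a disjoint competitor has information density at least $a$ with probability at most $Cn^{-\kappa_k}e^{-a}$. For $\kappa_k=0$, this is a change of measure. For $\kappa_k=1/2$, apply (14) under the posterior input distribution. Its variance condition fails only with exponentially small probability. Apart from that event, these competitors contribute at most $C\,\mathbb E[e^{\gamma-S}1\{S>\gamma\}]$, which is $O(n^{-1/2})$ by (14).

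The Berry–Esseen theorem gives $\mathbb EF\le\epsilon_k-C'/\sqrt n$, where $C'$ can be made arbitrarily large by increasing $C_*$. Changing one codeword changes $F$ by at most $k/M$. The Efron–Stein inequality therefore gives $\operatorname{Var}F=O(1/M)$.

There are at most $2^K$ error constraints. By Chebyshev's inequality for $F$ and Markov's inequality for $G$, one codebook satisfies both $F\le\mathbb EF+n^{-1/2}$ and $G\le2^{K+1}C/\sqrt n$ for all of them. Taking $C_*$ large completes the proof. ∎

## VI. Conclusion

With a fixed number of transmitters, identical encoders, and joint error probabilities below $1/2$, Corollary 1 determines the optimal decoding times to within a constant. It applies to the Gaussian RAC and to the discrete RACs of Theorem 2, including the adder-erasure RAC.

The proof does not cover the noiseless adder channel, because Appendix B uses channel noise to control high frequencies. It also leaves open error probabilities of $1/2$ or more, the per-user error criterion, and a number of transmitters that grows with the blocklength.

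## Appendix A: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Under $\nu_{\mathbf u}$, the residual $\zeta$ is independent across time. Its centered linear forms $\langle v,\zeta-\mathbb E\zeta\rangle$ are sub-Gaussian at scale $C|v|$. Its mean $\bar\zeta$ satisfies $|\bar\zeta|^2\le Cs\le C\sqrt n$.

Color the times independently and uniformly with $j$ colors, and call the coloring $\chi$. Let $A_\chi$ retain those entries of $A$ whose $r$th index has color $r$ for every $r$. Because $A$ is off-diagonal,
$$\mathbb E_\chi A_\chi=j^{-j}A,\qquad\mathbb E_\chi|A_\chi|^2=j^{-j}.$$
Let $H_r$ be the squared norm of the tensor obtained by contracting the first $r$ indices of $A_\chi$ with $\zeta$. Then $H_j=A_\chi[\zeta]^2$, and $q=j^j\mathbb E_\chi H_1$ is a positive semidefinite quadratic form of trace $1$.

Put $\lambda_r=H_r/H_{r-1}$, with $0/0=0$. Condition on $\chi$ and on the coordinates of $\zeta$ with colors below $r$. Then $\lambda_r$ is either zero or a convex combination of squares $\langle v,\zeta\rangle^2$, where each $v$ is a unit vector supported on color $r$. By Jensen's inequality, the conditional mean of $e^{c\lambda_r}$ is at most $2\exp(2c|\bar\zeta^{(r)}|^2)$, where $\bar\zeta^{(r)}$ is the part of $\bar\zeta$ with color $r$. Iterating gives
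$$\mathbb E\exp\Big(c\sum_{r=2}^j\lambda_r\Big)\le2^je^{2c|\bar\zeta|^2}\le e^{C\sqrt n}.$$
For $p=L\sqrt n$, it follows that $\|\sum_r\lambda_r\|_p\le Cp$ for every coloring.

Let $\Gamma=\mathbb E_\chi\prod_{r=2}^j\lambda_r$. The arithmetic–geometric mean inequality and Minkowski's inequality give
$$\|\Gamma\|_{p/(j-1)}\le\big(Cp/(j-1)\big)^{j-1}.$$
By Markov's inequality, $\Gamma\le(eCp/(j-1))^{j-1}$ except with probability $e^{-p}$. Finally, the Cauchy–Schwarz inequality gives
$$A[\zeta]^2=j^{2j}\big(\mathbb E_\chi A_\chi[\zeta]\big)^2\le j^{2j}\,\Gamma\,\mathbb E_\chi H_1=j^j\,\Gamma\,q(\zeta).$$
Since $j^j/(j-1)^{j-1}\le ej$, the lemma follows. ∎

*Proof of Lemma 5.* Denote the variables by $\xi_i$, and put $\xi_{\mathcal B}=\sum_{i\in\mathcal B}\xi_i$. Each nonempty $\mathcal B$ of size at most $k$ has a *center* $a_{\mathcal B}$ with $\mathbb P[|\xi_{\mathcal B}-a_{\mathcal B}|\le r]>1/2$. To find one, extend $\mathcal B$ to a $k$-set and condition on the additional variables. Take $a_{\mathcal B}=0$ when $|\mathcal B|=k$.

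We claim that $|a_{\mathcal B\cup\{i\}}-a_{\mathcal B}-a_i|\le5r$ for $i\notin\mathcal B$ and $1\le|\mathcal B|<k$. Put
$$\alpha=\mathbb P[|\xi_{\mathcal B}-a_{\mathcal B}|\le r],\qquad\beta=\mathbb P[|\xi_i-a_i|\le3r].$$
Both exceed $1/2$. Any interval of length $2r$ contains $\xi_i$ with probability at most $\beta$, since it either lies within $3r$ of $a_i$ or misses $[a_i-r,a_i+r]$. If the claim failed, conditioning on $\xi_{\mathcal B}$ would give
$$\mathbb P[|\xi_{\mathcal B}+\xi_i-a_{\mathcal B\cup\{i\}}|\le r]\le\alpha(1-\beta)+(1-\alpha)\beta<\tfrac12,$$
a contradiction.

Thus $|a_{\mathcal B}-\sum_{i\in\mathcal B}a_i|\le5kr$ for every $\mathcal B$. In particular, each of the $k+1$ sums of $k$ of the $a_i$ is $O(r)$. Solving this linear system shows that each $a_i$ is $O(r)$, and hence so is each $a_{\mathcal B}$. ∎

## Appendix B: Proof of Lemma 7

Fix a good tuple $\mathbf u$.

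### 1) A Product Estimate

Consider variables $d_t=\sum_\lambda c_{t,\lambda}z_{t,\lambda}$, $t\in[n]$, where $\lambda$ ranges over a set of bounded size. The monomial $z_{t,\lambda}$ is a product of one time-$t$ coordinate from each transmitter in a nonempty set. This set and the choice of coordinates depend only on $\lambda$. The coefficients may be complex. We assume the following.

- Linear monomials have $\sum_t|c_{t,\lambda}|^2\le C\sqrt n$.
- All other monomials have $|c_{t,\lambda}|\le C$.
- In the Gaussian case, all monomials have degree at most two.

Then $\sum_t|d_t|\le Cn$. Revealing the messages in turn shows that $\|\sum_td_t\|_r\le C\sqrt{rn}$ for $r\ge1$.

Let $e_j(d)$ be the $j$th elementary symmetric polynomial in $d_1,\dots,d_n$. Cauchy's coefficient estimate, together with $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$, gives
$$|e_j(d)|\le(5D/j)^j,\qquad D=\Big|\sum_td_t\Big|+\Big(j\sum_t|d_t|^2\Big)^{1/2},\tag{15}$$
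on choosing the radius $j/D$.

Clearly $\mathbb Ee_1(d)=0$. We show that
$$|\mathbb Ee_j(d)|\le C^jn^{(j-1)/2}/j!,\qquad2\le j\le\Lambda\log n.\tag{16}$$

Expand $j!\,e_j(d)$ over monomial types $\lambda_1,\dots,\lambda_j$ and distinct times $t_1,\dots,t_j$. There are at most $C^j$ choices of types. Fix one. By independence, the expectation of a term has modulus at most $C^jF_0F_1\cdots F_k$. Here $F_0$ is the product of $|c_{t_r,\lambda_r}|$ over the linear monomials. For $i\ge1$, $F_i$ is the absolute value of the expected product of the factors belonging to transmitter $i$. We set $F_i=0$ when its times are not distinct, and then sum over all times.

Each variable $t_r$ occurs in at least two of $F_0,\dots,F_k$. Call it *terminal* for the first and the last function in which it occurs. If $F_i$ has $j_i$ terminal variables, then $j_i\le j$ and $\sum_ij_i=2j$.

Multiply the functions in order, summing out each variable at its last occurrence. By Cauchy–Schwarz, step $i$ multiplies the Euclidean norm of the partial result by at most the norm of $F_i$ over its terminal variables, maximized over its remaining variables.

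For $i=0$, this norm is at most $(Cn^{1/4})^{j_0}$. For $i\ge1$, nonterminal factors occur only in the discrete case, where they are bounded by $1$. By duality, the norm is therefore at most $\ell_{j_i}$. If at least two of $j_1,\dots,j_k$ are positive, Lemma 6 bounds the whole sum by $C^jn^{(2j-2)/4}$, as required.

In the remaining terms, all monomials are linear and belong to one transmitter $i$. These terms sum to $j!\,e_j(d^{(i)})$, where $d^{(i)}$ is the part of $d$ that is linear in $z_i$. For $d^{(i)}$, Lemma 2 and Minkowski's inequality give $\|D\|_j\le Cjn^{1/4}$. Hence (15) gives $\mathbb E|e_j(d^{(i)})|\le C^jn^{j/4}$. Since $j!\le2n^{(j-2)/4}$, this proves (16).

Now let $\mathcal G$ be an event with $\mathbb P[\mathcal G^c]\le e^{-n^{1/5}}$ on which $\sum_t|d_t|^2\le Cn$. Let $y\in\mathbb C$, and suppose that $\omega=\sqrt n|y|$ satisfies $\omega^2\le\Lambda'\log n$ for a fixed $\Lambda'$. Then
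$$\Big|\mathbb E\Big[1_{\mathcal G}\prod_t(1+yd_t)\Big]-1\Big|\le\frac{C\omega e^{C\omega}}{\sqrt n}+\frac Cn.\tag{17}$$
To prove this, expand the product as $\sum_jy^je_j(d)$. By (15), $\mathbb E[1_{\mathcal G}|e_j|]\le(Cn/j)^{j/2}$, with $C$ independent of $\Lambda$. The terms with $j>\Lambda\log n$ therefore total at most $1/n$ if $\Lambda$ is large enough. For the other terms, $|e_j|\le(Cn)^j$, so removing $1_{\mathcal G}$ costs $o(1/n)$. Applying (16) gives (17).

### 2) Reduction to Characteristic Functions

Let $\varphi(\xi)$ be the characteristic function of $\imath_{\mathbf u}-\mu_{\mathbf u}$, and put $\omega=\sqrt n|\xi|$. We will compare $\varphi$ with the characteristic function $\bar\varphi$ of a sum of $n$ independent centered variables that have bounded third moments and total variance $\sigma_{\mathbf u}^2$.

It suffices to show, for some constant $\xi_0>0$, that
$$|\varphi(\xi)-\bar\varphi(\xi)|\le C\omega e^{-c\omega^2}/\sqrt n+C/n,\qquad1/n\le|\xi|\le\xi_0.\tag{18}$$
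Indeed, for $|\xi|<1/n$ the difference is at most $C\sqrt n|\xi|$. The standard estimate for independent sums gives $|\bar\varphi-e^{-\sigma_{\mathbf u}^2\xi^2/2}|\le C\omega^3e^{-c\omega^2}/\sqrt n$. Esseen's smoothing inequality [19, Ch. XVI] bounds the Kolmogorov distance by
$$\frac1\pi\int_{-\xi_0}^{\xi_0}\frac{|\varphi(\xi)-e^{-\sigma_{\mathbf u}^2\xi^2/2}|}{|\xi|}\,d\xi+\frac C{\sigma_{\mathbf u}\xi_0},$$
which is then $O(n^{-1/2})$.

### 3) The Discrete Case

Let $a_t$ be the centered $t$th summand of $\imath_{\mathbf u}$. Put
$$\varphi_t(x)=\mathbb E[e^{\mathrm i\xi a_t}|X_{[k],t}=x],\qquad\bar\varphi_t=\mathbb Ee^{\mathrm i\xi a_t},\qquad\bar\varphi=\prod_t\bar\varphi_t .$$
The corresponding variance is $\sigma_{\mathbf u}^2=\sum_t\mathbb Ea_t^2=nV+O(\sqrt{ns})$. Hence $|\sigma_{\mathbf u}-\sqrt{nV}|\le C\sqrt s$, and $|\bar\varphi|\le e^{-c\omega^2}$ for small $\xi_0$.

Define $d_t$ by $\varphi_t(X_{[k],t})=\bar\varphi_t(1+\xi d_t)$. The variables $d_t$ are bounded and centered, and
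$$\varphi=\bar\varphi\;\mathbb E\prod_t(1+\xi d_t).$$
Substituting $\mathbf e_{X_{i,t}}=P_{i,t}+z_{i,t}$ expresses $d_t$ in the form required above. By the proof of Lemma 3, its linear coefficients are $O(\sqrt{s_t}+|\xi|)$. Thus (8) and (17), with $\mathcal G$ the sure event, prove (18) for $\omega^2\le\Lambda'\log n$.

For larger $\omega$, put $v_t(x)=\operatorname{Var}[a_t|X_{[k],t}=x]$. Since $a_t$ is bounded, $|\varphi_t(x)|\le e^{-\xi^2v_t(x)/4}$ for small $\xi_0$. By (R3) and (8), the sum $\sum_tv_t(X_{[k],t})$ has mean at least $cn$. Its centered version is sub-Gaussian at scale $C\sqrt n$. Hence $|\varphi|\le e^{-c\omega^2}+e^{-cn}$. For large enough $\Lambda'$, this proves (18) in the remaining range.

### 4) The Gaussian Case

We multiply $\imath_{\mathbf u}-\mu_{\mathbf u}$ by the constant $B$. Integrating over the noise in (6) gives
$$\varphi=\psi^n\,\mathbb Ee^{\mathrm i\xi T-\beta|v|^2},\qquad\psi=\frac{e^{\mathrm i\xi kP/2}}{\sqrt{1+\mathrm i\xi kP}},\qquad\beta=\frac{\xi^2}{2(1+\mathrm i\xi kP)}.$$
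Put $\tau^2=\binom k2nP^2$ and $\bar\varphi=\psi^ne^{-\beta knP-\xi^2\tau^2/2}$. This is the characteristic function of a sum of $n$ i.i.d. centered variables with total variance $B^2nV$. So $\sigma_{\mathbf u}^2=nV$ before scaling.

We have $\operatorname{Re}\beta\ge0$ and $|\psi|^n\le e^{-c\omega^2}$. This proves (18) for $\omega^2>\Lambda'\log n$. Also, $\mathbb E\big||v|^2-knP\big|\le C\sqrt n$. It therefore remains to prove that
$$|\mathbb Ee^{\mathrm i\xi T}-e^{-\xi^2\tau^2/2}|\le C\omega e^{C\omega}/\sqrt n+C/n,\qquad\omega^2\le\Lambda'\log n.\tag{19}$$

Let $\mathsf O$ be an independent, uniformly random orthogonal matrix. Write $T=\sum_td_t$, where
$$d_t=\sum_{i<i'}(\mathsf Oz_i)_t(\mathsf Oz_{i'})_t-\sum_i(\mathsf Om_i)_t(\mathsf Oz_i)_t .$$
Lemma 6 holds with the same constants in every orthonormal basis. Hence (16) holds for every $\mathsf O$, and the proof of (17) applies with $\mathsf O$ included in the expectation.

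Let $\mathcal G=\{\sum_td_t^4\le Cn\}$. For a vector $a$ with $|a|^2\le Cn$, concentration on the sphere shows that the $\ell^8$ norm of $\mathsf Oa$ exceeds $Cn^{1/8}$ with probability at most $e^{-cn^{1/4}}$. Thus $\mathbb P[\mathcal G^c]\le Ce^{-cn^{1/4}}$. On $\mathcal G$, both $\sum_td_t^2$ and $\sum_t|d_t|^3$ are $O(n)$, and $\max_t|\xi d_t|=o(1)$.

Next we show that, for each fixed $r$,
$$\Big\|\sum_td_t^2-\tau^2\Big\|_r\le C_r\sqrt n.\tag{20}$$
Represent $\mathsf Oa$ as $|a|g/|g|$, with $g$ standard Gaussian. Moment bounds for the independent sums $\sum_tg_t^4$ and $\sum_tg_t^2$ show that $\sum_t(\mathsf Oa)_t^4=3|a|^4/n+O(\sqrt n)$ in $L^r$. Polarization then gives, in $L^r$,
$$\sum_t\prod_{l=1}^4(\mathsf Oa_l)_t=\frac{\langle a_1,a_2\rangle\langle a_3,a_4\rangle+\langle a_1,a_3\rangle\langle a_2,a_4\rangle+\langle a_1,a_4\rangle\langle a_2,a_3\rangle}n+O(\sqrt n).$$
By Lemma 2 and (8), all inner products among the $z_i$ and $m_i$ are $O(\sqrt n)$ in every fixed $L^r$, except that $|z_i|^2=nP+O(\sqrt n)$. The only main terms of $\sum_td_t^2$ are therefore the $\binom k2$ sums $\sum_t(\mathsf Oz_i)_t^2(\mathsf Oz_{i'})_t^2$. Each equals $nP^2+O(\sqrt n)$, which proves (20).

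On $\mathcal G$, Taylor expansion of the logarithm gives
$$\prod_t(1+\mathrm i\xi d_t)=e^{\mathrm i\xi T+\xi^2\tau^2/2+R},\qquad|R|\le\frac{\xi^2}2\Big|\sum_td_t^2-\tau^2\Big|+Cn|\xi|^3 .$$
Here $|R|\le C\log n$. By (20), the event $\mathcal G\cap\{|R|>1\}$ has probability smaller than any fixed inverse power of $n$. Consequently,
$$\mathbb E[1_{\mathcal G}|e^R-1|]\le C(\omega^2+\omega^3)/\sqrt n+1/n .$$
Together with (17), this proves (19), and hence Lemma 7. ∎

## Appendix C: The Adder-Erasure RAC

Take $P_X$ uniform and $0<\delta<1$. Condition (R2) holds with $h(y)=(k-y,y)/(1-\delta)$ for unerased outputs and $h=0$ for the erasure. The information density is zero at an erasure and positive otherwise, which gives (R3). The channel is singular, and its output distributions are distinct. Condition (2) is [1, Lemmas 1 and 2] for this channel.

For (R1), let $p_i=\mathbb P[X_i=1]$. The mutual information is $(1-\delta)H(p)$, where $H(p)$ is the entropy of $\sum_iX_i$. Hillion and Johnson [20] prove that $H$ is concave on $[0,1]^k$. Its gradient vanishes at $p=(1/2,\dots,1/2)$ by symmetry. It therefore suffices to show that the Hessian there is negative definite.

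The case $k=1$ is immediate. For $k\ge2$, let $f$ be the probability mass function of the sum. At this point, $\partial_if(y)=2f(y)(2y-k)/k$. For $i\ne i'$, the function $\partial_i\partial_{i'}f$ is the second difference of the Binomial$(k-2,1/2)$ mass function. Hence the Hessian has diagonal entries $-4/k$ and off-diagonal entries $-4/k+\beta_k$, where
$$\beta_k=2\,\mathbb E\log\Big(1+\frac1{Y'+1}\Big),\qquad Y'\sim\text{Binomial}(k-2,1/2).$$
Its eigenvalues are $-\beta_k$ and $(k-1)\beta_k-4$. Both are negative, because
$$0<\beta_k<2\,\mathbb E\frac1{Y'+1}=\frac{4(1-2^{1-k})}{k-1}.$$
This proves (R1).
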